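# On the Split Rank of the Stable Set Polytope of H-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One round of mixed-integer rounding cuts (equivalently, split cuts), applied to the clique inequalities, yields the stable set polytope of any quasi-line graph. We study how many rounds are needed for other graphs on $n$ vertices. For claw-free graphs, $O(\log n)$ rounds suffice, and this is best possible. For graphs with stability number at most three, $O(\log^2 n)$ rounds suffice. For stability number four, however, $n^{\Omega(1)}$ rounds can be necessary. We deduce that, for every graph $H$ other than the claw plus an isolated vertex, the worst case over $H$-free graphs is either $O(\log^2 n)$ or $n^{\Omega(1)}$, and we determine which.

**Keywords:** stable set problem; polyhedral combinatorics; split cuts

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. Its *stable set polytope* $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of its stable sets. The standard relaxation of this polytope, which we call $Q(G)$, is defined by the non-negativity and clique inequalities.

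When $G$ is quasi-line, one obtains $\mathrm{STAB}(G)$ from $Q(G)$ by adding Oriolo's clique-family inequalities [9, 17]. Letchford and Ventura [14] showed that these inequalities, and their own *strengthened clique-family* (SCF) inequalities, follow from a single mixed-integer rounding (MIR) step. They asked how far the approach reaches beyond quasi-line graphs, in particular for claw-free graphs and for a class that they called *knits*.

We address this by counting rounds. The *split rank* $\mathrm{rk}(G)$ is the number of rounds of MIR cuts, or equivalently split cuts, needed to pass from $Q(G)$ to $\mathrm{STAB}(G)$. We prove the following.

- Every graph with stability number at most three has split rank $O(\log^2 n)$ (Theorem 1).
- Every claw-free graph with clique number $\omega\ge2$ has split rank $O(\log\omega)$ (Theorem 2).
- Some graphs with stability number four have split rank $n^{\Omega(1)}$ (Theorem 3). So do some knits, and therefore the conjecture in [14] fails.
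- Let $H\ne K_{1,3}+K_1$. Then $H$-free graphs have polylogarithmic split rank if and only if $H$ is an induced subgraph of $P_4$, $K_{1,3}$, $P_3+K_1$ or $4K_1$ (Theorem 4). We have not been able to settle the excluded case.

The jump between stability numbers three and four is not caused by computational hardness, since enumeration solves the stable set problem in both cases. It has an arithmetic cause: if three numbers in $(0,1)$ have an integer sum, then that sum takes one of only two values. This yields splits that make the error decrease superlinearly.

Our upper bounds use general split cuts, and not only SCF inequalities. The lower bounds of course apply to both.

Section 2 reviews the literature, Section 3 gives the upper bounds, Section 4 gives the lower bounds and the classification, and Section 5 lists some open questions.

Throughout, $x(S)=\sum_{v\in S}x_v$, and we identify sets with their incidence vectors. We write $\alpha$ and $\omega$ for the stability and clique numbers, $\alpha_w$ for the maximum weight of a stable set, and $N(v)$ and $N[v]$ for open and closed neighbourhoods. A graph is *$H$-free* if it has no induced copy of $H$, and $+$ denotes disjoint union.

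## 2 Literature Review

### 2.1 Split cuts and their rank

By a *form*, we mean an affine function whose coefficients and constant term are integers. For a rational polytope $P$ and a form $f$, let
$$P_f=\mathrm{conv}\{x\in P: f(x)\le0 \text{ or } f(x)\ge1\}.$$
The *split closure* of $P$ is the intersection of the sets $P_f$. It is a rational polytope [6], and it coincides with the MIR closure, provided that slack variables may be used in the rounding [15]. If $f<1$ on $P$, then $f\le0$ on $P_f$. This special case is a *Chvátal-Gomory* (CG) cut.

Let $Q^k=Q^k(G)$ be the result of applying the split closure $k$ times to $Q(G)$. Then $\mathrm{rk}(G)$ is the least $k$ with $Q^k=\mathrm{STAB}(G)$. All SCF inequalities hold on $Q^1$.

Chvátal, Cook and Hartmann [5] studied the corresponding rank for CG cuts. They showed that it can be linear in $n$, and can be logarithmic when $\alpha=2$. We borrow their averaging argument, and a scaling argument in the style of Eisenbrand and Schulz [10]. Dash and Dubey [7] proved linear lower bounds on the split rank of Tseitin polytopes. Bodur et al. [2] showed that a packing polytope containing the unit vectors has split rank $\Omega(\log\gamma)$, where $\gamma$ is its integrality ratio for any non-negative objective.

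Cook, Kannan and Schrijver [6] gave a mixed-integer set of infinite split rank, in which a point of positive "height" survives every round. Basu, Cornuéjols and Margot [1] showed that finiteness of the split rank of an intersection cut depends on whether certain sets of integer points lie on two consecutive lattice hyperplanes. These ideas underlie Theorems 1 and 3.

### 2.2 Complete descriptions

We will use the following results.

- $Q(G)=\mathrm{STAB}(G)$ if and only if $G$ is perfect [4].
- If $G$ is the complete join of $G_1,\dots,G_p$, then every facet other than a non-negativity facet has the form $\sum_i a^i x\le1$, where $a^ix\le1$ defines a facet for $G_i$ [4].
- If $\alpha\le2$, then $\mathrm{STAB}(G)$ is described by non-negativity and the inequalities $2x(K)+x(W_K)\le2$. Here $K$ is a possibly empty clique, and $W_K$ is the set of vertices outside $K$ that are adjacent to all of $K$ (Cook, see [21]).
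- The matching polytope of a multigraph is described by non-negativity, the degree inequalities, and $y(E[U])\le(|U|-1)/2$ for all odd node sets $U$ [8].

For claw-free graphs, the facets are considerably more complicated. Even when $\alpha=3$, they can have arbitrarily many distinct coefficients [19].

### 2.3 Decomposition of claw-free graphs

A *strip* is a graph with one or two designated cliques, called its *ends*. To form a *composition* of disjoint strips, one partitions their ends into classes, which we call *hubs*, and turns the union of each class into a clique. A *net* is a triangle with a pendant edge at each vertex.

We need a weak form of a theorem of Faenza, Oriolo and Stauffer [13]. Call a graph *basic* if it is net-free or has stability number at most three. Then every connected claw-free graph is either basic or a composition of basic strips.

## 3 Upper Bounds

### 3.1 Preliminaries

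To *split* a point $x\in Q^{k+1}$ on a form $f$ is to write it as a convex combination of at most two points of $Q^k$, one with $f\le0$ and one with $f\ge1$. If $0\le f\le1$ on $Q^k$, these points lie on faces, and further splitting does not change the value of $f$.

Given $U\subseteq V$, label its members with distinct non-zero binary strings of length $\lceil\log_2(|U|+1)\rceil$, and let $U_j$ contain those whose $j$th digit is 1. We call the forms $x(U_j)$ the *digit forms* of $U$. If $|S\cap U|\le1$, their values at $S$ determine $S\cap U$.

**Lemma 1** *(a) If each coordinate of a map $\varphi$ is a form and $\varphi(Q(G))\subseteq Q(G')$, then $\varphi(Q^k(G))\subseteq Q^k(G')$ for all $k$.*

*(b) If $X$ is a union of $c$ cliques, then $\mathrm{rk}(G)\le \mathrm{rk}(G-X)+c\lceil\log_2(\omega+1)\rceil$.*

PROOF. Part (a) follows by induction, since $f\circ\varphi$ is a form whenever $f$ is.

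For (b), split successively on the digit forms of the $c$ cliques. Each resulting point is integral on $X$. By (a), its restriction to $G-X$ lies in $\mathrm{STAB}(G-X)$. It also vanishes on the neighbours of any vertex with value 1. Hence it lies in $\mathrm{STAB}(G)$. □

Part (a) applies both to restriction and to extension by zeros. So split rank does not increase when one takes an induced subgraph, and the rank of a graph is the largest rank of a component.

**Lemma 2** *Suppose that $\alpha\le3$.*

*(a) The inequality $x(V)\le3$ holds on $Q^k$ for some $k=O(\log n)$.*

*(b) Let $f$ be a form and $W\subseteq V$. Suppose that, on $Q^k$, we have $x(V)\le3$, and $f(x)+x(U)\le0$ for all $U\subseteq W$ with $|U|\le3$. Then $f(x)+x(W)\le0$ holds after $O(\log n)$ further rounds.*

*(c) If $\alpha\le2$, then $\mathrm{rk}(G)=O(\log n)$.*

PROOF. (a) Any four vertices are covered by three cliques. If $x(U)\le3$ holds for all sets of size $s$, then averaging gives $x(U)<4$ for all sets of size less than $4s/3$. A CG cut then gives $x(U)\le3$. Iterate.

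(b) Suppose that the inequality holds for all subsets of $W$ of size at most $s$, where $s\ge3$. For $U\subseteq W$ with $s<|U|<3s/2$, averaging gives
$$f(x)+x(U)\le(1-s/|U|)\,x(U)<1.$$
Apply a CG cut and iterate.

(c) Any three vertices are covered by two cliques. So (b) applies to Cook's inequalities, with $f=2x(K)-2$ and $W=W_K$. □

### 3.2 Stability number three

**Theorem 1** *If $\alpha(G)\le3$, then $\mathrm{rk}(G)=O(\log^2n)$.*

Assume that $\alpha\le3$ throughout this subsection. By Lemma 2, there is a $k_0=O(\log n)$ such that $x(V)\le3$ on $Q^{k_0}$ and every induced subgraph with stability number at most two has rank at most $k_0$. Each $G-N[v]$ is such a subgraph. Therefore
$$x\in Q^{k_0}\text{ and }x_v=1\text{ for some }v\quad\Longrightarrow\quad x\in\mathrm{STAB}(G).\tag{1}$$

Let $\varepsilon_k$ be the largest $\ell_1$-distance from a point of $Q^k$ to $\mathrm{STAB}(G)$. By duality, $\varepsilon_k$ is the maximum of $wx-\alpha_w$ over $x\in Q^k$ and $\|w\|_\infty\le1$. It suffices to consider $w\ge0$, since replacing negative weights by zero does not decrease $wx-\alpha_w$.

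We first show that $\varepsilon_k$ decreases geometrically.

**Lemma 3** *For each $j\ge1$, we have $\varepsilon_k\le3\cdot2^{-j}$ for some $k=O(j\log n)$.*

PROOF. Let $w\ge0$ and $\beta\ge\alpha_w$ be integral, and suppose that $wx\le\beta+1$ on $Q^k$, where $k\ge k_0$. We claim that $wx\le\beta$ holds after $O(\log n)$ further rounds.

If $|U|\le3$, then
$$3(wx-\beta-1)+x(U)\le0$$
holds on $Q^{k+3}$. Indeed, after splitting on the coordinates in $U$, either $x(U)=0$ or (1) applies. Lemma 2(b) extends the inequality to $U=V$. It then implies $wx<\beta+1$, and a CG cut proves the claim.

Now suppose that all valid inequalities with coefficients in $\{0,\dots,2^{j-1}-1\}$ hold on $Q^k$. If $w$ has entries in $\{0,\dots,2^j-1\}$, then on $Q^k$ we have
$$wx\le2\lfloor w/2\rfloor x+x(V)\le\alpha_w+3.$$
Three applications of the claim give $wx\le\alpha_w$. By induction, all of these inequalities hold after $O(j\log n)$ rounds.

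Finally, any $w\in[0,1]^V$ exceeds $2^{-j}$ times such an integral vector by between $0$ and $2^{-j}$ in each coordinate. Since $x(V)\le3$, the result follows. □

Geometric convergence is too slow for our purpose, because the general bound on facet coefficients is exponential. The key step is the following.

**Proposition 1** *There is an absolute constant $C\ge1$ such that, if $k\ge k_0$ and $\varepsilon_k\le n^{-C}$, then $\varepsilon_{k'}\le\varepsilon_k^{5/4}$ for some $k'=k+O(\log n)$.*

We prepare the proof with some notation and two lemmas. Assume that $\varepsilon=\varepsilon_k>0$, and put
$$\Theta=\varepsilon^{-1/3},\qquad \eta=\frac1{1000n},\qquad \sigma=\frac{\eta}{\Theta}.$$
By taking $C$ large, we may assume that $\Theta>303$.

Fix $w\ge0$ with $\|w\|_\infty=1$, and let $b=\alpha_w\in[1,3]$. Introduce a dummy vertex $0$ with $w_0=0$ and $x_0=3-x(V)$. We pad every stable set with copies of $0$, so that it has exactly three entries. Put $u_v=w_v-b/3\in[-1,1]$. Then $u(S)=w(S)-b\le0$ for every stable set $S$. Define
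$$\mathcal T=\{S\text{ stable}:u(S)\ge-\sigma\},\qquad Z=\{v:|u_v|\le101/\Theta\},\qquad W=\{v:u_v>0\}.$$
Thus $\mathcal T$ consists of the nearly optimal stable sets. Neither $Z$ nor $W$ contains the dummy vertex, and $\alpha(G[W])\le2$. Call $S\in\mathcal T$ *flat* if all three of its entries lie in $Z$.

For $\theta\in[0,\Theta]$, consider the form
$$f_\theta(x)=-\sum_{v\in V\cup\{0\}}\left\lfloor\theta u_v+\tfrac13\right\rfloor x_v .$$

**Lemma 4** *There are $O(\log n)$ forms $f_\theta$, each taking only the values $0$ and $1$ on $\mathcal T$, such that every non-flat member of $\mathcal T$ has value $1$ under at least one of them.*

PROOF. Choose $\theta$ uniformly in $[0,\Theta]$, and let $\phi_v$ be the fractional part of $\theta u_v+1/3$. For $S\in\mathcal T$,
$$f_\theta(S)=-1-\theta u(S)+\sum_{v\in S}\phi_v,\qquad 0\le-\theta u(S)\le\eta.\tag{2}$$
In particular, the integer $f_\theta(S)$ is at most 2. Call $\theta$ *good* if $\eta<\phi_v<1-\eta$ for all $v$. In that case $-1<f_\theta(S)<2$, so $f_\theta(S)\in\{0,1\}$.

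The number $\theta u_v+1/3$ is uniform on an interval of length $L_v=\Theta|u_v|$ with one endpoint at $1/3$. The probability that it lies within $\eta$ of an integer is zero if $L_v<1/4$, and at most $2\eta(L_v+1)/L_v\le10\eta$ otherwise. So $\theta$ fails to be good with probability at most $10\eta(n+1)\le0.02$.

We always have $\mathbb E\phi_v\ge1/6$. To see this, consider the sign of $u_v$.

- If $u_v=0$, then $\phi_v=1/3$.
- If $u_v<0$, then $\phi_v$ first falls from $1/3$ to $0$, and then repeatedly from $1$ to $0$. Every initial part of each fall has mean at least $1/6$.
- If $u_v>0$ and $L_v\le2/3$, then $\phi_v\ge1/3$. If $u_v>0$ and $j=\lfloor L_v-2/3\rfloor\ge0$, the mean is at least $(4/9+j/2)/(5/3+j)>1/6$.

Moreover, $\mathbb E\phi_v\ge\lfloor L_v\rfloor/(2L_v)\ge0.49$ whenever $L_v\ge50$.

A non-flat $S$ has an entry with $L_v>101$. Since $\Theta|u(S)|\le1$, it has a second entry with $L_v\ge50$. By (2), $\mathbb Ef_\theta(S)\ge1/6-0.02$. Hence
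$$\Pr[\theta\text{ is good and }f_\theta(S)=1]\ge\tfrac16-0.02-2(0.02)>0.1.$$
For any family of non-flat sets, some good $\theta$ therefore gives value 1 to a tenth of them. Since $|\mathcal T|\le(n+1)^3$, repeated choice proves the lemma. □

We now consider binary decision trees in which each internal node queries a form, and the two branches correspond to the answers 0 and 1.

**Lemma 5** *There is a decision tree of depth $r=O(\log n)$ with the following properties.*

*(a) Each query takes a value in $\{0,1\}$ on every member of $\mathcal T$ that reaches it.*

*(b) Each query takes values in $[-1,3]$ on all of $\mathcal T$. Its coefficients, and its values on all stable sets, are at most $M=6\Theta$ in absolute value.*

*(c) Each leaf carries a form $g$, with coefficients in $\{0,\pm1\}$ and $0\le g\le3$ on $Q^k$, that vanishes on the members of $\mathcal T$ reaching the leaf. If $y\in Q^k$ and $g(y)=0$, then $wy-b\le303\varepsilon/\Theta$.*

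PROOF. First query the forms of Lemma 4. If all answers are 0, then $S$ is flat, and we take $g=3-x(Z)$.

Otherwise $f_\theta(S)=1$ for some $\theta$, so some entry of $S$ has $u_v<-1/(3\Theta)$. Since $u(S)\ge-\sigma>-1/(3\Theta)$, another entry lies in $W$. Thus $|S\cap W|\in\{1,2\}$, and we query $x(W)-1$.

- If $|S\cap W|=1$, query the digit forms of $W$. This identifies a vertex $v\in S$, and we take $g=1-x_v$.
- If $|S\cap W|=2$, query the digit forms of $V\setminus W$. If this identifies a vertex $v\in S$, take $g=1-x_v$. Otherwise take $g=x(V\setminus W)$.

At leaves reached by no member of $\mathcal T$, also take $g=x(V\setminus W)$.

Everything is now clear except the last assertion of (c). If $y_v=1$, or if $y$ is supported on $W$, then $y\in\mathrm{STAB}(G)$ by the choice of $k_0$.

Suppose instead that $y(Z)=3$. Let $\rho=101/\Theta$, and set $w'_v=u_v+2\rho$ on $Z$ and $w'_v=0$ elsewhere. Then $0\le w'\le3\rho$. A stable set with three vertices in $Z$ has $w'$-weight $u(S)+6\rho\le6\rho$, and any other stable set also has $w'$-weight at most $6\rho$. Since $y$ is supported on $Z$,
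$$wy-b=w'y-6\rho\le3\rho\varepsilon.\qquad\square$$

PROOF OF PROPOSITION 1. By adding queries $f\equiv0$, assume that all leaves have depth $r$. Let $x\in Q^{k+r+1}$ satisfy $wx>b$.

Split $x$ on the root query, and choose one of the two resulting points at random, using the convex multipliers as probabilities. Regard "$f\le0$" as answer 0 and "$f\ge1$" as answer 1, and continue down the tree. This produces random answers, a leaf form $g$, and a point $y\in Q^{k+1}$ with $\mathbb Ey=x$. Given these, choose a random stable set $S$ whose mean is within $\ell_1$-distance $\varepsilon$ of $y$.

Let $\delta_j$ be the probability that $S\notin\mathcal T$ or that $S$ disagrees with one of the first $j$ answers. Since $\mathbb Ew(S)>b-\varepsilon$, Markov's inequality gives $\delta_0\le\varepsilon/\sigma$.

Let $f$ be the $j$th query. Put $D=f$ if the answer is 0, and $D=1-f$ otherwise. Conditionally on the first $j$ answers, the mean of $y$ satisfies $D\le0$. Hence $\mathbb ED(S)\le M\varepsilon$.

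If $S\in\mathcal T$ agrees with the first $j-1$ answers, then $D(S)$ is the indicator of disagreement with the $j$th. For other members of $\mathcal T$ we have $D(S)\ge-2$, and in all cases $D(S)\ge-M$. It follows that
$$M\varepsilon\ge(\delta_j-\delta_{j-1})-2\delta_{j-1}-M\delta_0 .$$
Thus $\delta_j\le3\delta_{j-1}+2M\varepsilon/\sigma$, and so
$$\delta_r\le2\cdot3^rM\varepsilon/\sigma\le n^{O(1)}\varepsilon^{1/3}.$$

By Lemma 5(c), $\mathbb Eg(y)\le3\delta_r+\varepsilon$. Now split $y$ on $g$, obtaining a random point $y'\in Q^k$ with mean $x$. With probability at most $3\delta_r+\varepsilon$ we have $g(y')\ge1$, and even then $wy'-b\le\varepsilon$. Otherwise $g(y')=0$, and Lemma 5(c) applies. Therefore
$$wx-b\le(3\delta_r+\varepsilon)\varepsilon+303\varepsilon/\Theta\le n^{O(1)}\varepsilon^{4/3}.$$
The implied constant depends on neither $w$ nor $C$. For large $C$, the right-hand side is at most $\varepsilon^{5/4}$. □

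PROOF OF THEOREM 1. By Lemma 3, we have $\varepsilon_k\le n^{-C}$ after $O(\log^2n)$ rounds. Then $O(\log n)$ applications of Proposition 1 give $\varepsilon_k<1/n!$.

By Cramer's rule, every facet of $\mathrm{STAB}(G)$ can be written as $wx\le\beta$, with integral data and $\|w\|_\infty\le n!$. So $wx<\beta+1$ on $Q^k$, and one more round of CG cuts gives $\mathrm{STAB}(G)$. □

### 3.3 Claw-free graphs

**Theorem 2** *If $G$ is claw-free and $\omega\ge2$, then $\mathrm{rk}(G)=O(\log\omega)$.*

We treat basic graphs first. The structural observations in the next proof are of a familiar kind (compare [3, 20]).

**Lemma 6** *Theorem 2 holds for basic graphs.*

PROOF. We may assume that $G$ is connected. If $\alpha\le2$, then $n=O(\omega^2)$ by Ramsey's theorem, and Lemma 2(c) applies. So let $\{q,q',q''\}$ be stable.

We claim that $N[q]$ is a union of six cliques. No member of $N[q]$ is adjacent to both $q'$ and $q''$. By symmetry, it suffices to cover $R=N[q]\setminus N(q')$ with three cliques.

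Note that $\alpha(G[R])\le2$, and that $q'$ is at distance at least two from $R$. Let $c,u,v$ be the last three vertices of a shortest path from $q'$ to $R$, so that $v\in R$. Then $R$ is covered by
$$R\cap N(u),\qquad (R\cap N(v))\setminus N(u),\qquad R\setminus N[v].$$
The first two sets are cliques because there is no claw centred at $u$ or $v$. The third is a clique because $\alpha(G[R])\le2$. This proves the claim.

If $\alpha=3$, then $V=N[q]\cup N[q']\cup N[q'']$, and Lemma 1(b) gives the result.

It remains to consider net-free $G$. By Lemma 1(b), it suffices to show that each component $D$ of $G-N[q]$ is perfect. Take $p\in N(q)$ with a neighbour in $D$. Let $L_0,L_1,\dots$ be the distance levels from $q$ in $G[D\cup\{p,q\}]$. Then $L_1=\{p\}$, and $L_2$ is a clique.

Suppose that $L_j$ is a clique, where $j\ge2$, but that $y,z\in L_{j+1}$ are non-adjacent. Choose neighbours $y',z'\in L_j$ of $y,z$, a neighbour $s\in L_{j-1}$ of $y'$, and a neighbour $s'\in L_{j-2}$ of $s$. Claw-freeness implies that $y'z$ and $z'y$ are non-edges, and then that $sz'$ is an edge. These six vertices induce a net, a contradiction.

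So all levels are cliques. Hence $D$ is obtained by gluing complements of bipartite graphs along cliques, and is perfect. □

Next we show that composition costs only one round. The proof uses the standard reduction of a composition to a matching problem (see [18]).

**Lemma 7** *If $G$ is a composition of strips with vertex sets $V_1,\dots,V_p$, then $\mathrm{rk}(G)\le1+\max_i\mathrm{rk}(G[V_i])$.*

PROOF. If both ends of a strip lie in one hub, replace them by their union, which is a clique of $G[V_i]$. Give each one-ended strip an empty second end in a new hub. Now strip $i$ has ends $A_i,B_i$ in distinct hubs. Write $a_i=x(A_i)$ and $b_i=x(B_i)$. On $Q(G)$, these forms sum to at most 1 at each hub.

Let $k=\max_i\mathrm{rk}(G[V_i])$, and fix a weight vector $w$. For $a,b\in\{0,1\}$, let $F_i(a,b)$ be the maximum weight of a stable set of $G[V_i]$ with at most $a$ vertices in $A_i$ and at most $b$ in $B_i$. Since $F_i$ is non-decreasing, we can write
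$$F_i(a,b)=c_i+\lambda_ia+\mu_ib+\delta_im_i(a,b),\qquad\lambda_i,\mu_i,\delta_i\ge0.$$
Here $m_i=\min\{a,b\}$ if $F_i(0,0)+F_i(1,1)\ge F_i(0,1)+F_i(1,0)$, and we say that the strip has *type 1*. Otherwise $m_i=\min\{1,a+b\}$, and the strip has *type 2*.

When $\delta_i>0$, define the affine function $t_i(x)$ by requiring equality in the first inequality below. When $\delta_i=0$, put $t_i=0$. Points of $Q^k$ restrict to points of $\mathrm{STAB}(G[V_i])$, and $m_i$ is concave. So, on $Q^k$,
$$\sum_{v\in V_i}w_vx_v\le c_i+\lambda_ia_i+\mu_ib_i+\delta_it_i,\qquad t_i\le m_i(a_i,b_i).\tag{3}$$

Build a weighted multigraph containing one node for each hub. For a strip $i$ with $A_i$ in hub $h$ and $B_i$ in hub $h'$, add:

- a pendant edge of weight $\lambda_i$ at $h$, and one of weight $\mu_i$ at $h'$;
- for type 1, an edge $hh'$ of weight $\lambda_i+\mu_i+\delta_i$;
- for type 2, a new node, joined to $h$ with weight $\lambda_i+\delta_i$ and to $h'$ with weight $\mu_i+\delta_i$.

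A matching assigns each hub to at most one strip. So its weight is at most $\alpha_w-\sum_ic_i$.

Now let $x^*\in Q^{k+1}$, and define edge values $y$ from $x^*$ as follows. The non-pendant edges of strip $i$ receive total value $\max\{t_i,0\}$, with at most $a_i$ incident to $h$ and at most $b_i$ incident to $h'$. This is possible by (3). The pendant edges bring the totals at $h$ and $h'$ up to $a_i$ and $b_i$. Then $y\ge0$ satisfies the degree inequalities, and has weight at least $wx^*-\sum_ic_i$. By Edmonds' theorem, $wx^*\le\alpha_w$ will follow once we check the odd-set inequalities.

Suppose that $U$ is a minimal violated odd set, with $|U|=2\ell+1$. Each node of $U$ has two distinct neighbours in $U$. Otherwise we could delete it, together with its only neighbour in $U$ (or any other node, if it has none), and lose at most 1 from $y(E[U])$.

Hence $y(E[U])=\sum_{i\in I}t_i(x^*)$, where $I$ consists of the strips that have $t_i(x^*)>0$ and all of their non-pendant edges inside $U$. Partition $I$ by type into $I_1$ and $I_2$, and put
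$$\pi=\sum_{i\in I_1}a_i+|I_2|,\qquad \pi'=\sum_{i\in I_1}b_i+\sum_{i\in I_2}(a_i+b_i).$$
On $Q^k$, we have $\sum_{i\in I}t_i\le\min\{\pi,\pi'\}$ by (3), and $\pi+\pi'\le2\ell+1$ by the hub inequalities. So $\sum_{i\in I}t_i\le\ell$ holds both when $\pi\le\ell$ and when $\pi\ge\ell+1$. It therefore holds at $x^*$, a contradiction. □

PROOF OF THEOREM 2. We may assume that $G$ is connected. By Lemma 6 and Subsection 2.3, we may also assume that it is a composition of basic strips. Deleting the ends from $G[V_i]$ leaves a basic claw-free graph. So $\mathrm{rk}(G[V_i])=O(\log\omega)$ by Lemmas 1(b) and 6. Now apply Lemma 7. □

## 4 Lower Bounds and Classification

### 4.1 Stability number four

**Theorem 3** *For every sufficiently large $n$, there is a graph with at most $n$ vertices, stability number four, and no induced $2K_2$ or $K_2+2K_1$, whose split rank is at least $n^{1/26}$.*

Let $t$ be a large integer, and put
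$$m=t^{24},\qquad s=t^{23},\qquad B=\{0\}\cup\{\pm2^i:0\le i\le t\}.$$
The vertex set consists of disjoint *classes* $V_a$ of size $m$, one for each $a\in B$. From now on $n=(2t+3)m$. Set $u_v=a$ for $v\in V_a$.

We call the following $3t+2$ quadruples *types*:
$$(0,0,0,0),\qquad (a,a,-a,-a)\ \ (a=2^i,\ i\le t),\qquad (a,a,-2a,0)\ \ (a=\pm2^i,\ i<t).$$
Each type sums to zero, and each $a\in B$ occurs at least twice in some type.

**Lemma 8** *There is a 4-uniform hypergraph on $V$, with no Berge cycle of length at most four, such that:*

*(a) the $u$-values of each hyperedge form a type;*

*(b) for every type $(a_1,\dots,a_4)$ and all sets $U_i\subseteq V_{a_i}$ of size at least $s$, there is a hyperedge $\{v_1,\dots,v_4\}$ with $v_i\in U_i$ for each $i$.*

PROOF. We use the deletion method, as in [12]. For each type, sample $t^5m$ tuples independently and uniformly from $V_{a_1}\times\dots\times V_{a_4}$.

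Each product $U_1\times\dots\times U_4$ as in (b) receives at least $tm$ tuples in expectation. It receives fewer than $tm/2$ with probability at most $e^{-tm/8}$. There are at most $(3t+2)16^m$ such products, so with high probability all receive at least $tm/2$.

There are at most $5t^6m$ tuples in total, and each has 12 ordered pairs of positions. Regard a tuple with a repeated vertex as a cycle of length one. The expected number of cycles of length at most four is then at most $\sum_{\ell=1}^4(60t^6)^\ell=O(m)$. So with high probability there are fewer than $tm/2$ of them. Delete one tuple from each. □

Let two vertices be adjacent in $G$ if and only if no hyperedge contains both. There are no cycles of length two or three, so every stable set with at least two vertices lies in a unique hyperedge. Thus $\alpha=4$, and $G$ is $(K_2+2K_1)$-free. An induced $2K_2$ would give a Berge cycle of length four, so $G$ is also $2K_2$-free.

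For $Y\subseteq V$, a *$Y$-point* is a vector $z\ge0$ supported on $Y$ with $z(V)=4$. Its *height* is $uz$. Hyperedges have height zero. Consequently, a $Y$-point of non-zero height does not lie in $\mathrm{STAB}(G)$.

Say that $Y$ has *width $q$* if it contains at least $q$ vertices of each class. Let $C_Y$ be the convex hull of the hyperedges contained in $Y$, and let
$$\Pi_Y=\{\pi\in\mathbb R^V:\ \pi(e)-\pi(e')\le1\text{ for all hyperedges }e,e'\subseteq Y\}.$$

**Lemma 9** *Let $Y$ have width $2s$, and let $\pi\in\Pi_Y$. After deleting at most $2s$ vertices from each $Y\cap V_a$, the remaining values of $\pi$ on that set differ by at most $1/2$.*

PROOF. Let $l_a\le r_a$ be the $s$th smallest and $s$th largest values of $\pi$ on $Y\cap V_a$. For any type, Lemma 8(b) gives hyperedges $e,e'\subseteq Y$ with $\pi(e)\ge\sum_ir_{a_i}$ and $\pi(e')\le\sum_il_{a_i}$. Taking a type in which $a$ occurs twice yields $r_a-l_a\le1/2$. □

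To show that a point survives a round, we need it to survive all splits simultaneously. The next lemma provides such a common point, at the cost of a polynomial factor in height.

**Lemma 10** *Let $Y$ have width $q+2s$, where $q\ge s$, and let $c$ be the average of the hyperedges in $Y$. There is a set $Y'\subseteq Y$ of width $q$ with the following property. If $z$ and $z'$ are $Y'$-points of equal height, and $0\le\lambda\le1/(320n^6)$, then*
$$\lambda z+(1-\lambda)c\in\mathrm{conv}(C_Y\cup\{z'\}).$$

PROOF. Put $D=n^4$. Call a pair $\{v,v'\}$ *far* if $|\pi_v-\pi_{v'}|>D$ for some $\pi\in\Pi_Y$, and choose such a vector $\pi^{vv'}$ for each far pair. Consider
$$\bar\pi=n^{-2}\sum\xi_{vv'}\pi^{vv'},$$
where the $\xi_{vv'}$ are independent and uniform in $[-1,1]$. This vector lies in $\Pi_Y$, which is convex and symmetric.

A given far pair has $|\bar\pi_v-\bar\pi_{v'}|\le1/2$ with probability at most $n^2/(2D)$. So, for some choice of $\xi$, no far pair does. Applying Lemma 9 to this $\bar\pi$ gives a set $Y'$ of width $q$ with no far pair inside any class.

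Now take any $\pi\in\Pi_Y$, and let $p_a$ be its value at one fixed vertex of $Y'\cap V_a$. Adding multiples of $u$ and of the all-ones vector preserves membership in $\Pi_Y$, so we can arrange that $p_0=p_{2^t}=0$.

The set $Y'$ contains a hyperedge of each type. Comparing it with one of type $(0,0,0,0)$ gives $|\sum_ip_{a_i}|\le8D+1\le9D$. Hence
$$|p_a+p_{-a}|\le4.5D,\qquad |2p_a-p_{2a}|\le13.5D,$$
whenever the indices lie in $B$. Downward induction from $a=2^t$ gives $|p_a|\le13.5D$ for $a>0$. Thus $|\pi_v|\le20D$ on $Y'$.

Let $d$ be supported on $Y'$, with $d(V)=0$, $ud=0$ and $\|d\|_1\le1/(20D)$. The normalisation above does not change $\pi d$, so $\pi d\le1$ for all $\pi\in\Pi_Y$. Since $\Pi_Y$ is the polar of $C_Y-C_Y$, we obtain $d\in C_Y-C_Y$. There are at most $n^2$ hyperedges, so $c+d/n^2\in C_Y$.

Apply this to $d=n^2\lambda(z-z')/(1-\lambda)$, which satisfies the norm bound because $\|z-z'\|_1\le8$. The result follows from the identity
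$$\lambda z+(1-\lambda)c=\lambda z'+(1-\lambda)(c+d/n^2).\qquad\square$$

PROOF OF THEOREM 3. Let $L=\lceil\log_2(640n^6)\rceil$, and put
$$h_j=2^{t-jL},\qquad q_j=m/2+4sj.$$
We prove the following by induction for integers $0\le j\le t/L$. In this range, $h_j$ is a positive integer and $q_j\le m$.

*Claim. For every $Y$ of width $q_j$, the polytope $Q^j$ contains a $Y$-point of height $h_j$.*

For $j=0$, spread mass 4 uniformly over $Y\cap V_{2^t}$. By Lemma 8(b), a clique contains fewer than $s$ vertices of this class, so its mass is at most $8s/m\le1$. The point therefore lies in $Q^0$, and it has height $4h_0$. A convex combination with a hyperedge in $Y$ has height $h_0$.

Now let $Y$ have width $q_{j+1}$, and take $c$ and $Y'$, of width $q_j+2s$, from Lemma 10. Let $z_1\in Q^j$ be a $Y'$-point of height $h_j$, and let $e_0\subseteq Y'$ be a hyperedge.

Consider any form $f=\pi x-\pi_0$. The set $(Q^j)_f$ contains $C_Y$. We show that it also contains a $Y'$-point of height $h_j/2$.

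*Case 1: $f(z_1)\notin(0,1)$.* Take $(z_1+e_0)/2$.

*Case 2: $f(z_1)\in(0,1)$, and $f(e)\notin\{0,1\}$ for some hyperedge $e\subseteq Y'$.* Then $f(e)\le-1$ or $f(e)\ge2$. Take $(z_1+e)/2$, at which $f<0$ or $f>1$.

*Case 3: $f(e)\in\{0,1\}$ for all hyperedges $e\subseteq Y'$.* Then $\pi\in\Pi_{Y'}$. Since $\pi$ is integral, Lemma 9 gives a set $Y''\subseteq Y'$ of width $q_j$ such that $\pi$ is constant on each $Y''\cap V_a$. Write these constants as $\kappa+p_a$, with $p_0=0$.

Every type occurs among the hyperedges in $Y''$. So the sums $\sum_ip_{a_i}$ over the types are integers that differ by at most one, and one of them is zero.

The sum $2(p_a+p_{-a})$ is even, so it vanishes. The types $(a,a,-2a,0)$ and $(-a,-a,2a,0)$ then have opposite sums, so these vanish too. Thus $p_{-a}=-p_a$ and $p_{2a}=2p_a$, which means that $p_a=ap_1$ for all $a\in B$.

By induction, $Q^j$ contains a $Y''$-point $z_2$ of height $h_j$. The value $f(z_2)=4\kappa+p_1h_j-\pi_0$ is an integer, so $z_2\in(Q^j)_f$. Take $(z_2+e_0)/2$.

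Now set $\lambda=2^{1-L}$. By Lemma 10, the point
$$\lambda\,\frac{z_1+e_0}{2}+(1-\lambda)c$$
lies in $(Q^j)_f$ for every $f$, and hence in $Q^{j+1}$. It is a $Y$-point of height $h_{j+1}$, and the claim follows.

Taking $Y=V$ gives $\mathrm{rk}(G)>\lfloor t/L\rfloor=\Omega(t/\log t)$. Since $n=\Theta(t^{25})$, the theorem follows. □

### 4.2 Sparse graphs and knits

A graph is a *knit* if its vertices can be partitioned into two circular interval graphs, so that the neighbours of each vertex in the other part form an interval [14].

**Proposition 2** *For every graph $G$ on $n$ vertices, there is a knit $G'$ with at most $3n^2$ vertices, maximum degree at most three, and no cycle of length less than six, such that $\mathrm{rk}(G')\ge\mathrm{rk}(G)$.*

PROOF. Take $V=\{1,\dots,n\}$. Replace each vertex $v$ by a path $v_1,\dots,v_{2n}$. For each edge $uv$ with $u<v$, join $u_{2v}$ to $v_{2u}$ by a path $u_{2v},a,b,v_{2u}$, where $a$ and $b$ are new vertices.

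The bounds on size, degree and girth are clear. The vertex paths form a linear forest, as do the edges $ab$, and linear forests are circular interval graphs. Each vertex has at most one neighbour in the other forest. So $G'$ is a knit.

Define $\varphi(x)$ by giving $v_i$ the value $x_v$ for even $i$ and $1-x_v$ for odd $i$, and giving $a$ and $b$ the values $1-x_u$ and $x_u$. Then $\varphi$ maps $Q(G)$ into $Q(G')$, and hence $Q^k(G)$ into $Q^k(G')$.

Suppose that $\varphi(x)$ is a convex combination of stable sets. Each of them meets every edge that is tight at $\varphi(x)$. It therefore equals $\varphi(S)$ for some stable set $S$ of $G$. So $x\in\mathrm{STAB}(G)$. □

Conjecture 1 of [14] would imply that all knits have split rank at most one. Theorem 3 and Proposition 2 show that their rank can in fact be $\Omega(n^{1/52})$.

### 4.3 The classification

**Theorem 4** *Let $H\ne K_{1,3}+K_1$ be a graph with at least two vertices. The maximum split rank of an $H$-free graph with at most $n$ vertices is:*

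*(a) $0$, if $H$ is an induced subgraph of $P_4$;*

*(b) $\Theta(\log n)$, if $H$ is $3K_1$, $K_{1,3}$ or $P_3+K_1$;*

*(c) $\Omega(\log n)$ and $O(\log^2n)$, if $H=4K_1$;*

*(d) $\Omega(n^{1/52})$ otherwise.*

PROOF. Part (a) holds because $P_4$-free graphs are perfect.

The classes in (b) and (c) contain all graphs with $\alpha=2$. Some of these have $\omega=O(\sqrt n\log n)$ [11]. The constant vector $1/\omega$ shows that their integrality ratio is at least $n/(2\omega)$, and the lower bound $\Omega(\log n)$ follows from [2].

The upper bounds follow from Theorems 1 and 2, except when $H=P_3+K_1$. By Olariu's theorem [16], every connected graph with no induced paw (the complement of $P_3+K_1$) is triangle-free or complete multipartite. So a $(P_3+K_1)$-free graph is a complete join of graphs that are perfect or have $\alpha\le2$. By Subsection 2.2, each of its facets is supported on a subgraph with $\alpha\le2$, and Lemma 2(c) applies.

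Theorem 3 and Proposition 2 give the bound in (d) whenever $H$ contains one of
$$5K_1,\quad 2K_2,\quad K_2+2K_1,\quad K_3,\quad C_4,\quad C_5,\quad K_{1,4}$$
as an induced subgraph. Suppose that it contains none of them. If $H$ has no edges, it has at most four vertices.

Otherwise, since longer cycles contain $2K_2$, the graph $H$ consists of one non-trivial tree and at most one isolated vertex. The tree contains no $P_5$, which would contain $2K_2$. It contains no claw with one subdivided edge, which would contain $K_2+2K_1$. It also has maximum degree at most three. So it is $K_2$, $P_3$, $P_4$ or $K_{1,3}$.

Finally, $P_4+K_1$ contains $K_2+2K_1$. Hence $H$ is an induced subgraph of $P_4$ or of $K_{1,3}+K_1$. Apart from $K_{1,3}+K_1$ itself, all such graphs are covered by (a)–(c). □

## 5 Some Open Questions

The first question concerns the missing case of Theorem 4. Do $(K_{1,3}+K_1)$-free graphs have polylogarithmic split rank? The class contains both the claw-free graphs and those with $\alpha\le3$, so a positive answer would presumably need both of our upper-bound arguments.

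The second is whether the bound in Theorem 1 can be improved to $O(\log n)$. Our proof uses $O(\log n)$ phases of $O(\log n)$ rounds each, and we do not know whether the phases can be overlapped.

Finally, one can define a rank using only MIR cuts with non-negative multipliers and no slack variables, so that the first round essentially adds the SCF inequalities. It would be interesting to know whether Theorems 1 and 2 remain true for this weaker procedure.
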